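# How Many Rounds Does a Federated GAN Need? Tight Bounds for Suboptimal Local Discriminators

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated GAN learns a mixture of $K$ private distributions by showing one generator to $K$ local discriminators. Zhang et al. showed how to aggregate the discriminators when their odds are accurate at every point, and asked what can be guaranteed when they are accurate only in expectation. We determine the answer for every aggregation rule and every training procedure. Suppose that the data have $d$ bits and that each discriminator is within $\varepsilon$ of the optimal cross-entropy. For small $\varepsilon$, the number of rounds necessary and sufficient to reach total variation error $\alpha\gtrsim\sqrt\varepsilon$ is

$$\Theta\!\left(1+\frac{K\varepsilon}{\alpha^2}+\frac{d}{\log\big(1+\lambda/(K\varepsilon)\big)}\right),\qquad \lambda=\log\min\{d,1/\varepsilon\},$$

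provided $K\le 2^{d/2}$. In large federations with $\varepsilon\le 1/d$, this is $K\varepsilon(\alpha^{-2}+d/\log d)$. If only the average excess loss of $K$ equally weighted sites is bounded, the optimal error is $\Theta(\min\{1,\sqrt{K\varepsilon}\})$ however many rounds are used.

## 1 Introduction

In a federated GAN, a server sends synthetic data to several sites. Each site trains a discriminator against its own data and returns feedback. When the local distributions differ, no single discriminator describes the target mixture. The Universal Aggregation GAN (UA-GAN) of Zhang, Qu, Chang, Liu, Metaxas and Chen [1] solves this by averaging the *odds* of the local discriminators. If they are optimal, the result is the optimal discriminator for the mixture.

For suboptimal discriminators, Corollary 1 of [1] gives error $O(\delta)$ when all odds have relative error at most $\delta$ at all points. This bound depends on neither the number of sites nor the dimension. However, training a discriminator controls its expected loss, and a small expected loss permits very inaccurate odds wherever synthetic data are rare. Remark 2 of [1] asks for guarantees in terms of expected suboptimality.

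The difficulty is that the sites share one generator. If their data are disjoint, a typical site finds only a $1/K$ fraction of the synthetic data relevant. Its classification problem is then so easy that it can have nearly optimal loss while revealing nothing useful. The server can concentrate on a few sites at a time, but this costs rounds.

We determine this cost up to absolute constants. Our contributions are the following.

- We prove a lower bound on the number of rounds of every protocol, including randomized ones with arbitrary aggregation rules (Theorem 2). The guarantee of [1] therefore cannot be extended to expected loss without a dependence on $K$ and $d$.
- We give a protocol that matches the bound simultaneously in $K$, $d$, $\varepsilon$ and $\alpha$ (Theorem 1).
- When the loss is also averaged over sites, we find the optimal error for every vector of site weights (Theorem 3). Under this assumption UA-GAN itself can stall at constant error with only two sites (Section 4).

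## 2 Related Work

**Federated GANs** with a central generator include MD-GAN [3], which averages feedback, the method of Yonetani et al. [4], which follows the most forgiving discriminator, and UA-GAN [1]. The last is the closest work to ours. We are not aware of an earlier lower bound that covers all ways of using local discriminators with small excess loss.

**Learning from a single imperfect discriminator** has been studied under other assumptions. Biau et al. [5] assume uniform approximation of the optimal discriminator. Boosted density estimation [6, 7] gives upper bounds under weak learning conditions, and [6] observes that a small mixture component dilutes the training signal. Bousquet, Livni and Moran [8] study a game in which the discriminator returns a binary test with advantage $\alpha$. They place its round complexity between $\ell^*/2$ and $O(\ell^*\alpha^{-2}\log(\ell^*/\alpha))$, where $\ell^*$ is the dual Littlestone dimension. Our lower bound, like theirs, reveals a path in a tree gradually. Our sites must also give nearly optimal real-valued answers while competing for one generator, which leads to different rates.

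**Density-ratio estimation** supplies the interpretation of excess classification loss as a Bregman divergence [9]. Rhodes, Xu and Gutmann [10] call the failure of classifiers on well-separated distributions the density chasm, and bridge it with intermediate distributions. For $K=1$, our results give the optimal number of adaptive steps across such a chasm. We also use two standard tools, multiplicative weights with a majority argument [11] and Assouad's hypercube construction.

## 3 Method

We first define the model and the protocol, and then state the guarantees. Proofs are in Appendix A.

**Notations and problem formulation.** Let $\mathcal X=\{0,1\}^d$ with $d\ge2$. Site $j\in[K]$ holds an unknown distribution $p_j$ on $\mathcal X$. The target is $p=\sum_j\pi_jp_j$, with known positive weights summing to one. Logarithms are natural unless a base is shown, and all implied constants are absolute. The odds value is $\Phi(D)=D/(1-D)$.

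For a generator distribution $q$ and a discriminator $D:\mathcal X\to[0,1]$, the local GAN objective [2] and its *excess loss* are

$$V_j(q,D)=\mathbb E_{p_j}\log D+\mathbb E_q\log(1-D),\qquad \mathcal E_j(q,D)=\max_{D'}V_j(q,D')-V_j(q,D).$$

**Definition 1 (protocol).** In each round $t=1,\dots,T$, the server broadcasts a distribution $q_t$, and every site $j$ returns a whole function $D_{j,t}$. The server then outputs a distribution $\hat p$. Its choices may be adaptive and randomized. The *error* of the protocol is the supremum of $\mathbb E\,\mathrm{TV}(\hat p,p)$ over all local distributions and all permitted behaviors of the sites.

As in Algorithm 1 of [1], all sites face the same generator. Returning whole functions only gives the server more information.

**Assumption 1 (Suboptimal Local Discriminators).** The sites may answer in any way such that $\mathcal E_j(q_t,D_{j,t})\le\varepsilon$ for all $j$ and $t$.

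Throughout, we write

$$R=K\varepsilon,\qquad \lambda=\log\min\{d,1/\varepsilon\},\qquad \mathcal T=1+\frac R{\alpha^2}+\frac d{\log(1+\lambda/R)}.$$

**Sharing the generator.** A *probe* is a function $r:\mathcal X\to[0,\infty)$ of mass $|r|=\sum_xr(x)\le1/2$. A broadcast $q$ *serves* the probe if $q\ge r$. The *reply* of site $j$ is the implied density $h=q\,\Phi(D_j)$ on the support of $r$.

The server runs one copy of Algorithm 1 for each site. In each round it takes a maximal set of pending probes of total mass at most one, and broadcasts a distribution that dominates their sum. At the end it outputs $\sum_j\pi_j\hat p_j$. The parameters are

$$a=\frac\alpha8,\qquad P=\max\Big\{\frac1{a^2},\frac1R,\sqrt{\min\{d,1/\varepsilon\}}\Big\},\qquad \Gamma=\max\{2^{13},P^{1/22}\},$$

$$b=\max\{16,\min\{\Gamma,\lambda/R\}\},\qquad n=\Big\lceil\frac{4d}{\log_2b}\Big\rceil,\qquad w=\frac{8b\varepsilon}{\log\Gamma},\qquad W=\frac{\Gamma^6\varepsilon}a.$$

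**Algorithm 1: Learning site $j$.**

1. Set $A=\mathcal X$ and $f\equiv0$.
2. For each $m\in\{1,\Gamma^{-1},\Gamma^{-2},\dots\}$ with $m>a$, in decreasing order, run one *stage*. Set $v\equiv1$ on $A$, and repeat the following step $n$ times or until $A$ is empty.
   - Let $g=v\mathbf 1_A/v(A)$. Probe with $wg$ and receive $h$. Let $H=\{x\in A:h(x)>m\,g(x)/\Gamma^2\}$.
   - *(Search.)* If $g(H)\le1/b$, multiply $v$ by $b$ on $H$.
   - *(Removal.)* Otherwise, probe with $Wg$ and receive $h'$. Let $S=\{x\in A:h'(x)\le16bm\,g(x)\}$. Set $f=h'$ on $S$, delete $S$ from $A$, and multiply $v$ by $b$ on the rest of $A$.
3. Probe with $\varepsilon f/a^2$ and receive $h$. Let $\tilde h=\min\{h,2f\}$, with $\tilde h=0$ where $f=0$. Output a distribution $\hat p_j$ nearest to $\tilde h$ in $\ell^1$.

**Intuition.** A light probe cannot measure a density, but it can show where the density is large. Exaggerating large odds by a factor $\Gamma$ costs about $\log\Gamma$ per unit of synthetic mass. This lets the probe be lighter by a factor $\log\Gamma$, which is the source of $\lambda$. A light probe fails to narrow the search only when real mass is spread over the region being searched. A heavier probe then measures and removes that mass, so such failures are few.

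### 3.1 Theoretical Analysis of the Round Complexity

#### Correctness of the Protocol

**Theorem 1 (Upper Bound).** *There is an absolute constant $\varepsilon_0>0$ such that the following holds. Let $\varepsilon\le\varepsilon_0$ and $24\sqrt\varepsilon\le\alpha\le1/16$. Under Assumption 1, for any $K$ and any weights, the deterministic protocol above achieves $\mathrm{TV}(\hat p,p)\le\alpha$ in $O(\mathcal T)$ rounds.*

#### Limits of Every Protocol

**Theorem 2 (Tightness of the Bound in Theorem 1).** *Let $K\le2^{d/2}$, $\pi_j=1/K$, $\varepsilon\le1/5$ and $\alpha\le1/16$. Under Assumption 1, every protocol with error at most $\alpha$ uses $\Omega(\mathcal T)$ rounds. No protocol has error below $\sqrt{\varepsilon/8}$.*

To obtain the last term of $\mathcal T$, we give each site a hidden point carrying half of its mass. The other half is spread evenly over about $d/2$ nested subcubes containing that point. This background makes it cheap for the site to overstate its density on a whole subcube, and so conceal the point.

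**Corollary 1 (Three Regimes).** *Under the hypotheses of both theorems, the optimal number of rounds is as follows.*

| Regime | Rounds |
|---|---|
| $K=1$ | $\Theta\big(1+d/\log(1/\varepsilon)\big)$ |
| $K\varepsilon=1$ and $d\le1/\varepsilon$ | $\Theta\big(\alpha^{-2}+d/\log\log d\big)$ |
| $K\varepsilon\ge\log d$ and $d\le1/\varepsilon$ | $\Theta\big(K\varepsilon\,(\alpha^{-2}+d/\log d)\big)$ |

The first row also describes one central discriminator trained on the pooled data to excess loss $\varepsilon$. The other rows therefore measure the cost of federation.

**Remark 1 (Pointwise Accuracy).** The assumption of [1], with relative error $\delta\le1/8$, implies Assumption 1 with $\varepsilon=\delta^2$. To see this, bound the kernel in Eq. (1) below by $1/s$. That assumption is much stronger than ours: under it, one uniform broadcast determines $p$ to error $O(\delta)$ for all $K$ and $d$.

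**Remark 2 (Scope).** The results concern worst-case discriminators with a given loss. They do not assert that a particular neural optimizer produces the worst answers. Algorithm 1 manipulates tables of size $2^d$, and we make no efficiency or privacy claim for it. Its constants are not optimized, and the proof takes $\varepsilon_0=2^{-156}$.

### 3.2 Suboptimality Averaged over Sites

The question in [1] is motivated by imbalanced sites, so it is natural to average over sites as well.

**Assumption 2 (Average Suboptimality).** In every round, $\sum_j\pi_j\,\mathcal E_j(q_t,D_{j,t})\le\varepsilon$.

**Theorem 3 (Optimal Error under Average Suboptimality).** *Let $2K\le2^d$ and fix any weights. Under Assumption 2, the infimum of the error over all protocols, with any number of rounds, is*

$$\Theta\Big(\sum_{j=1}^K\min\{\pi_j,\sqrt{\varepsilon\pi_j}\}\Big).$$

For equal weights this is $\Theta(\min\{1,\sqrt{K\varepsilon}\})$. Concentrating on a few sites no longer removes the factor $K$, because the errors can concentrate on the same sites.

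## 4 Examples for Universal Aggregation

UA-GAN uses the discriminator given by $\Phi(D_{ua})=\sum_j\pi_j\Phi(D_j)$, and updates the generator with the discriminators held fixed. If $D_{ua}$ is constant, all generators have the same loss and training stalls. We give two such configurations.

**Many accurate sites.** Take equal weights and $\eta=\min\{1/2,\sqrt{K\varepsilon/2}\}$. Give each site its own pair of points, with probabilities $(1\pm\eta)/2$. Let $q$ be uniform on these $2K$ points. Site $j$ reports odds $K$ on its own pair, $0$ on the other pairs, and $1$ elsewhere. By Eq. (7) below, every excess loss is at most $2\eta^2/K\le\varepsilon$. Yet $D_{ua}\equiv1/2$ and

$$\mathrm{TV}(q,p)=\eta/2\ge\tfrac14\min\{1,\sqrt{K\varepsilon}\}.$$

Under the same assumption, Theorem 1 reaches error $O(\sqrt\varepsilon)$.

**One small site.** Take two sites with weights $\pi$ and $1-\pi$, both holding the point mass at $x$. Let $q$ be uniform on two points $x,y$. At $y$, the sites report odds $2/\pi$ and $0$ respectively. Everywhere else both report odds $2$. Then $D_{ua}\equiv2/3$ and $\mathrm{TV}(q,p)=1/2$. The second site is optimal, and the average excess loss is $\frac\pi2\log(1+2/\pi)$, which tends to zero with $\pi$.

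Thus, even for $K=2$, average suboptimality gives no vanishing error bound for the rest points of UA-GAN that is uniform in the weights. By Theorem 3, the optimal error for two sites is $O(\sqrt\varepsilon)$.

## 5 Conclusion and Future Work

We determined how many rounds a federated GAN needs when its discriminators are accurate in expected loss, and what error is possible when that loss is averaged over sites. Both answers depend on the product $K\varepsilon$, and no aggregation rule removes this dependence. It remains open which structured families of generators allow the same bounds with efficient computation.

## A Proofs of Theorems in Section 3

### A.1 Analysis of the Excess Loss

For numbers $p,h\ge0$ and $r>0$, define

$$\ell(p,r,h)=\int_h^p(p-s)\,\frac{r}{s(s+r)}\,ds\ \in[0,\infty].\tag{1}$$

The integrand is the derivative in $s$ of $p\log\frac s{s+r}+r\log\frac r{s+r}$. Hence a point with $q(x)>0$ contributes exactly $\ell(p_j(x),q(x),h(x))$ to $\mathcal E_j(q,D)$, where $h=q\,\Phi(D)$. Finite excess loss forces $h$ to be finite there. A point with $q(x)=0$ contributes a nonnegative amount, which is zero if $D(x)=1$ or $p_j(x)=0$.

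**Lemma 1.**

*(a) $\ell$ is nondecreasing in $r$. It does not increase when $h$ moves toward $p$, or when $p,h$ are replaced by $\min\{p,c\},\min\{h,c\}$.*

*(b) If $0<h\le p$, then $\ell\le rp/h$. If $h\ge p$, then $\ell\le r\log\frac{h+r}{p+r}$. If $p,h>0$, then $\ell\le r(p-h)^2/(2\min\{p,h\}^2)$.*

*(c) $(p-h)^2\le2\max\{p,h\}(1+h/r)\,\ell$. In particular, both $(p-2h)_+$ and $(h-2p)_+$ are at most $8(1+h/r)\,\ell$.*

*(d) If $\Gamma\ge16$, $\max\{p,r\}\le u$ and $h\ge\Gamma u$, then $\ell\ge\frac r4\log\Gamma$.*

**Proof.** The quantity $\ell$ is the integral of $|p-s|\,\kappa(s)$ over the interval between $p$ and $h$, where $\kappa(s)=r/(s(s+r))$.

(a) The kernel $\kappa$ increases with $r$. The other two operations shrink the interval, possibly to length zero, and do not increase $|p-s|$ on it.

(b) The first and third bounds follow from $\kappa(s)\le r/s^2$. The second follows from $(s-p)\kappa(s)\le r/(s+r)$.

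(c) If $p\le h$, use $\kappa(s)\ge\kappa(h)$. If $p>h=0$, then $\ell=\infty$. If $p>h>0$, use $\kappa(s)\ge\frac{rh}{h+r}s^{-2}$ for $s\ge h$. With $t=p/h\ge1$, this gives

$$\ell\ge\frac{rh}{h+r}(t-1-\log t)\ge\frac{rh}{h+r}\cdot\frac{(t-1)^2}{2t}=\frac{(p-h)^2}{2p(1+h/r)}.$$

For the last assertion, note that $|p-h|\ge\max\{p,h\}/2$ whenever one of $p,h$ is at least twice the other.

(d) On $[2u,\Gamma u]$ the integrand is at least $r/(3s)$. Also $\log(\Gamma/2)\ge\frac34\log\Gamma$. ∎

By part (a), under Assumption 1 the reply $h$ to any probe $r$ satisfies

$$\sum_{x:\,r(x)>0}\ell\big(p_j(x),r(x),h(x)\big)\le\varepsilon,\tag{2}$$

whatever else the broadcast contains.

### A.2 Analysis of the Protocol

Take $\varepsilon_0=2^{-156}$. We have $a\ge3\sqrt\varepsilon$ and $a^{-2}\le P\le1/\varepsilon$. Therefore

$$\Gamma^{11}\ge1/a,\qquad \Gamma^{12}\varepsilon\le1,\qquad 16\le b\le\Gamma,\qquad w\le\Gamma\varepsilon,\qquad W\le1/3.$$

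There are at most 11 stages. In a stage with parameter $m>a$, put $\theta=m/\Gamma^2$ and $M=16bm$. Since $\Gamma^4\varepsilon\le\sqrt\varepsilon<m$, we have

$$\varepsilon\le\theta,\qquad w\le\theta/\Gamma,\qquad \min\{M,W\}\ge128\,b\varepsilon.\tag{3}$$

**Lemma 2.** *If a stage starts with $p_j(A)\le m$, then it makes at most $4\Gamma^4$ removals and ends with $p_j(A)\le m/\Gamma$.*

**Proof.** *Little real mass lies outside $H$.* On $A\setminus H$ we have $h\le\theta g$. Lemma 1(c) and Eqs. (2) and (3) give, in every step,

$$p_j(A\setminus H)\le2\theta+8\Big(1+\frac\theta w\Big)\varepsilon\le\theta\,(10+\log\Gamma)\le\frac m{2\Gamma}.\tag{4}$$

*A removal deletes most of the weight.* The points of $A\setminus S$ with $p_j>Mg/2$ have $g$-mass at most $2m/M=1/(8b)$. At any other point of $A\setminus S$ we have $2p_j\le Mg<h'$. Move $h'$ down to $Mg$ by Lemma 1(a), and apply the first inequality of Lemma 1(c). This gives

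$$g\le8\Big(\frac1M+\frac1W\Big)\,\ell(p_j,Wg,h').$$

By Eqs. (2) and (3), these points also have $g$-mass at most $1/(8b)$. Thus

$$g(A\setminus S)\le\frac1{4b}.\tag{5}$$

*A removal deletes real mass.* Let $Y=\{x\in A:p_j(x)>\theta g(x)/\Gamma\}$. On $H\setminus Y$, Lemma 1(d) applies with $u=\theta g/\Gamma$ and gives $\ell(p_j,wg,h)\ge2b\varepsilon g$. Hence $g(H\setminus Y)\le1/(2b)$.

At a removal $g(H)>1/b$, so $g(Y)\ge1/(2b)$. Eq. (5) then gives $g(Y\cap S)\ge1/(4b)$, and therefore

$$p_j(S)\ge\frac{\theta}{4b\Gamma}\ge\frac m{4\Gamma^4}.$$

The removed sets are disjoint, so there are at most $4\Gamma^4$ of them.

*Little real mass survives.* Let $A'$ be the active set at the end of the stage. We may assume it is nonempty, so all $n$ steps were made. The total weight $v(A)$ at most doubles in a search step, and it decreases in a removal by Eq. (5). It therefore ends at most $2^{d+n}$.

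Since $b^{n/4}\ge\max\{2^n,2^d\}$, each point of $A'$ was multiplied by $b$ at most $n/2$ times. In every other step it lay in $A\setminus H$. Summing Eq. (4) over the steps gives $\frac n2\,p_j(A')\le nm/(2\Gamma)$. ∎

**Proof of Theorem 1.** *Accuracy.* By Lemma 2 and induction, there are at most $44\Gamma^4$ removals in total, and the final active set has $p_j$-mass at most $a$.

On a removed set $S$ we have $f/(Wg)\le M/W$. By Lemma 1(c), the sums over $S$ of $(p_j-2f)_+$ and of $(f-2p_j)_+$ are each at most

$$8\Big(1+\frac MW\Big)\varepsilon\le\frac{136\,\Gamma\varepsilon}W=\frac{136\,a}{\Gamma^5}.$$

Since $44\cdot136\le\Gamma$, it follows that

$$\sum_x(p_j-2f)_+\le2a,\qquad |f|\le2+a\le3.$$

In particular, the last probe $r=\varepsilon f/a^2$ has mass at most $1/3$.

Put $\tilde p=\min\{p_j,2f\}$. On the support of $f$, Lemma 1(a) and (c) give

$$(\tilde p-\tilde h)^2\le4f\,(1+2a^2/\varepsilon)\,\ell(p_j,r,h).$$

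By Cauchy–Schwarz, $\|\tilde p-\tilde h\|_1\le\sqrt{12(\varepsilon+2a^2)}\le6a$. Hence $\|p_j-\tilde h\|_1\le8a$, and so $\|p_j-\hat p_j\|_1\le16a=2\alpha$. Averaging over the sites gives $\mathrm{TV}(\hat p,p)\le\alpha$.

*Rounds.* Each copy of Algorithm 1 makes at most $22n+1$ probes. Their total mass is at most

$$11nw+\frac{44\Gamma^{10}\varepsilon}a+\frac{3\varepsilon}{a^2}=O(nw+\varepsilon P),$$

because $2\Gamma^{10}/a\le\Gamma^{20}+a^{-2}=O(P)$.

Every round either serves all pending probes or serves mass greater than $1/2$. There are at most $22n+1$ rounds of the first kind. Therefore

$$T=O\big(n(1+Kw)+RP\big).\tag{6}$$

From $\log(1+x)\le x$ we get $Rd/\lambda\le\mathcal T$. Since $\lambda\le\sqrt d$, also $R\sqrt d\le\mathcal T$. By the definition of $P$, it follows that $RP=O(\mathcal T)$.

Next, $\lambda/R\le P^2\le\Gamma^{44}$, so $b^{44}\ge\lambda/R$. Together with $b\ge16$, this gives

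$$n=O\Big(1+\frac d{\log(2+\lambda/R)}\Big).$$

Finally, $\log\Gamma\ge\lambda/44$ and $b\le16+\lambda/R$, so $Kw=O(1+R/\lambda)$. If $R\le\lambda$, the first term of Eq. (6) is $O(n)=O(\mathcal T)$. If $R>\lambda$, it is $O(dR/\lambda)=O(\mathcal T)$. ∎

### A.3 Analysis of the Lower Bound

We say that a site *reports* $h$ if it returns $D=h/(h+q)$ where $q>0$, and $D=1$ elsewhere. Reporting $p_j$ has zero excess loss. We choose the local distributions at random, since a lower bound on the average error also bounds the worst case.

**The two-point instance.** Give the sites disjoint pairs $I_j\subset\mathcal X$. Let $p_j$ have masses $(1\pm\sigma_j\eta_j)/2$ on $I_j$, where $0<\eta_j\le1/2$ and the $\sigma_j$ are independent uniform signs. The *blind report* is $1/2$ on $I_j$ and $0$ elsewhere. By the third bound of Lemma 1(b), it satisfies

$$\mathcal E_j\le2\eta_j^2\,q(I_j).\tag{7}$$

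If $\sigma_j$ is uniform given the server's view, then by the triangle inequality $I_j$ contributes at least $\pi_j\eta_j/2$ to the conditional expectation of $\mathrm{TV}(\hat p,p)$.

**Lemma 3.** *Under the hypotheses of Theorem 2, error at most $\alpha$ requires $T>R/(256\alpha^2)$.*

**Proof.** Take $\eta_j=\eta=8\alpha$. Site $j$ gives the blind report if $q_t(I_j)\le\varepsilon/(2\eta^2)$. Otherwise it reports $p_j$, and we call it exposed. This behavior is permitted by Eq. (7).

Each round exposes at most $2\eta^2/\varepsilon$ sites, and the broadcast determines which ones. So the signs of sites never exposed remain uniform given the server's view. If $T\le R/(4\eta^2)$, there are at least $K/2$ such sites. The error is then at least $\eta/4>\alpha$. ∎

**Lemma 4.** *Under the hypotheses of Theorem 2, suppose $L=\lfloor d/2\rfloor\ge18$. If $T\log(1+32\lambda/R)\le L/1024$, then the error exceeds $1/8$.*

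**Proof.** *The instance.* Choose disjoint subcubes $B_1,\dots,B_K$, each identified with $\{0,1\}^L$. Choose independent uniform points $z_j\in B_j$. For a fixed site $j$, let $C_k\subseteq B_j$ be the set of points that agree with $z_j$ in their first $k$ bits. Define

$$p_j=\frac12\,\delta_{z_j}+\frac1{2L}\sum_{k=0}^{L-1}\mathrm{Unif}(C_k).$$

*The script.* Let $\tau=\varepsilon/(32\lambda)$, and note that $\lambda\ge1$. Put $Q_t=q_1+\dots+q_t$. Site $j$ keeps a counter $k$, initially zero. In round $t$, while $k<L$ and $Q_t(C_k)>\tau$, it *reads* the next bit of $z_j$ and increases $k$. Call the resulting value $k_t$.

If $k_t=L$, the scripted report is $p_j$. Otherwise, with $k=k_t$, it is

$$h(x)=\begin{cases}\min\{L/|C_k|,\ 4q_t(x)/\varepsilon\},&x\in C_k,\\ p_j(x),&x\notin C_k.\end{cases}$$

The values of $p_j$ outside $C_k$ depend only on the first $k$ bits of $z_j$. So the script uses only bits that have been read.

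In the *real experiment*, each site gives its scripted report if that report has excess loss at most $\varepsilon$, and reports $p_j$ otherwise. Assumption 1 therefore always holds.

*The loss of the script.* Suppose $k=k_t<L$. Only points of $C_k$ with $q_t>0$ contribute. There $p_j\ge1/(2L|C_k|)$. At those points where $h\ge p_j$,

$$\frac{h+q_t}{p_j+q_t}\le\min\Big\{2L^2,\ 1+\frac4\varepsilon\Big\}\le\min\{d,1/\varepsilon\}^2.$$

By Lemma 1(b), these points contribute at most $2\lambda\,q_t(C_k)\le\varepsilon/16$. A point with $h<p_j$ contributes at most

$$\frac{q_tp_j}h\le\frac{\varepsilon p_j}4+\frac{|C_k|}L\,q_tp_j.$$

Thus the scripted report is permitted whenever

$$Z_t:=\frac{|C_{k_t}|}L\sum_{x\in C_{k_t}}q_t(x)\,p_j(x)\le\frac\varepsilon2.$$

We set $Z_t=0$ if $k_t=L$.

*A hybrid experiment.* Whether a site follows its script can itself leak information. To account for this, fix $j$ and consider the *hybrid* in which site $j$ always follows its script, while the other sites behave as in the real experiment. If necessary, extend the protocol arbitrarily to answers that are not permitted.

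In the hybrid, the unread bits of $z_j$ are uniform given the server's coins, the other points $z_i$, and the bits read so far. By symmetry, the conditional mean of $p_j(x)$ is constant on $C_{k_t}$, and hence at most $1/|C_{k_t}|$. Therefore

$$\mathbb E\sum_tZ_t\le\frac1L\,\mathbb E\sum_{k=0}^{L-1}\ \sum_{t:\,k_t=k}q_t(C_k)\le\tau.$$

The last step holds because $Q_t(C_k)\le\tau$ at the last time $t$ with $k_t=k$. By Markov's inequality, some $Z_t$ exceeds $\varepsilon/2$ with probability at most $2\tau/\varepsilon\le1/16$. So the real and hybrid experiments, run with the same randomness, coincide with probability at least $15/16$.

*Few bits are read.* In the hybrid, consider the potential $\log(1+y)$, where $y=Q_t(C_k)/\tau$ for the current $t$ and $k$. It starts at zero and is nonnegative. The broadcast in round $t$ increases it by at most

$$\psi_{j,t}=\log\big(1+q_t(B_j)/\tau\big).$$

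A bit is read only when $y>1$, and reading it halves $y$ in conditional expectation. By Jensen's inequality, each read lowers the potential in conditional expectation by at least

$$\log\frac{1+y}{1+y/2}\ge\log\frac43>\frac14.$$

Let $\Psi_j=\sum_t\psi_{j,t}$. Stop the process just before any round that would take the partial sum above $L/128$. The stopped process reads at most $L/32$ bits in expectation. Hence, in the hybrid,

$$\Pr\big[\Psi_j\le L/128\ \text{ and }\ k_T>L/2\big]\le\frac1{16}.\tag{8}$$

*Most hidden points are missed.* Define the event

$$G_j=\Big\{\Psi_j\le\frac L{128},\quad \hat p(B_j)\le\frac8K,\quad \hat p(z_j)\ge\frac1{4K}\Big\}.$$

If $\hat p(B_j)\le8/K$, at most 32 points of $B_j$ have $\hat p$-mass at least $1/(4K)$. If $k_T\le L/2$ in the hybrid, then $z_j$ is conditionally uniform on at least $2^9$ points. Together with Eq. (8), this bounds the hybrid probability of $G_j$ by $1/16+32/2^9=1/8$. Its real probability is therefore at most $3/16$.

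In every real execution, concavity and $\sum_jq_t(B_j)\le1$ give

$$\sum_j\Psi_j\le KT\log\Big(1+\frac1{K\tau}\Big)=KT\log\Big(1+\frac{32\lambda}R\Big)\le\frac{KL}{1024}.$$

So at most $K/8$ sites have $\Psi_j>L/128$. Also, at most $K/8$ sites have $\hat p(B_j)>8/K$. The expected number of sites with $\hat p(z_j)\ge1/(4K)$ is thus at most $3K/16+K/4=7K/16$.

Every other site has $p(z_j)-\hat p(z_j)\ge1/(4K)$. Since $\mathrm{TV}(\hat p,p)=\sum_x(p-\hat p)_+$, the error is at least $9/64$. ∎

**Proof of Theorem 2.** Since $T$ is an integer, Lemma 3 gives $T=\Omega(1+R/\alpha^2)$.

If $d\ge36$, Lemma 4 and the inequality $\log(1+32x)\le32\log(1+x)$ give $T=\Omega\big(d/\log(1+\lambda/R)\big)$. If $d<36$, that term is at most $d(1+R/\lambda)=O(1+R)$, which is already covered.

For the last assertion, use the two-point instance with $\eta_j=\sqrt{\varepsilon/2}$. By Eq. (7), the blind report is always permitted. The error is therefore at least $\sqrt{\varepsilon/8}$. ∎

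### A.4 Analysis of Average Suboptimality

**Proof of Theorem 3.** For the lower bound, use the two-point instance with $\eta_j=\min\{1/2,\sqrt{\varepsilon/(2\pi_j)}\}$. Let every site always give the blind report. For every broadcast $q$, Eq. (7) gives

$$\sum_j\pi_j\mathcal E_j\le\varepsilon\sum_jq(I_j)\le\varepsilon.$$

The server learns nothing about the signs. Its error is at least

$$\sum_j\frac{\pi_j\eta_j}2\ge\frac14\sum_j\min\{\pi_j,\sqrt{\varepsilon\pi_j}\}.$$

For the upper bound, Assumption 2 implies that site $j$ always has excess loss at most $\varepsilon_j=\varepsilon/\pi_j$. Treat the sites one after another. If $\varepsilon_j\le\varepsilon_0$, Theorem 1 with $K=1$ learns $p_j$ to error $24\sqrt{\varepsilon_j}$. Otherwise, choose $\hat p_j$ arbitrarily. In both cases $\mathrm{TV}(\hat p_j,p_j)=O(\min\{1,\sqrt{\varepsilon_j}\})$. The mixture $\sum_j\pi_j\hat p_j$ then has the claimed error. ∎
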